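\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A Short Proof of the Law of Robustness\\ under Exponential Concentration}
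\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peter recently extended the Bubeck--Sellke law of robustness from Gaussian to exponential
concentration of the covariates, provided that the complexity $Q$ of the model class and
the sample size $n$ satisfy $Q\le61\,n$. We give a short, self-contained proof. It compares
the loss of a Lipschitz predictor with the loss of a constant, the predictor's mean, and
so avoids the usual reduction to a correlation with the label noise. Only one tail
inequality is needed, and it follows from one integral. The argument does not distinguish
regimes of $Q/n$. It yields a single threshold that contains both Peter's theorem, with
$61$ improved to $841$, and the weaker law known for unrestricted $Q/n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model that fits noisy data must be either large or sensitive to its input. \citet{BS21}
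made this precise for covariates in $\R^d$ with Gaussian concentration. If a member $f$ of
a $p$-parameter class has training error $\eps$ below the noise level on $n$ samples, then,
ignoring logarithms,
\[
 \Lip(f)\;\gtrsim\;\eps\sqrt{nd/p}\,.
\]
The main theorem of \citet[Theorem~4.7]{Peter26} reaches the same conclusion from
exponential concentration, when the complexity of the class is at most a constant multiple
of $n$. This brings log-concave covariates within the scope of the law.

Both proofs write each label as signal plus noise and show that an overfitting predictor
correlates with the noise. One must then control three auxiliary noise sums, as well as the
product of the noise with the fluctuation of the predictor. In Peter's proof the tail of
that product has two branches, and the union bound is split accordingly.

We do not decompose the labels. The population error of a predictor is never below the
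noise level, so it suffices to bound the gap between population and training error. Let
$h$ be a predictor with values in $[-1,1]$ and mean $m$. For a label $y\in[-1,1]$,
\[
 \big|(h(x)-y)^2-(m-y)^2\big|\;\le\;4\,|h(x)-m|\,.
\]
The concentration hypothesis is exactly a tail bound for the right-hand side. Hence $h$ has
nearly the same gap as the constant $m$, with a failure probability small enough for a
union bound over a net. The gap of a constant is an affine function of that constant, so
only $m=1$ and $m=-1$ remain to be checked.

\subsection{Main Results}

With the notation of Sections~\ref{sec:prelim} and~\ref{sec:model}, put
\begin{equation}\label{eq:Q}
 Q\coloneqq p\log\frac{48\,WJ}{\eps}+\log\frac{16}{\delta},\qquad
 L^\star\coloneqq\frac{\eps}{2^9}\sqrt{\frac{nd}{cQ}},\qquad
 L_1\coloneqq\frac{\eps}{16}\sqrt{\frac dc}\;\frac{n}{Q+3\sqrt{nQ}}\,.
\end{equation}
Here $c$ is the concentration constant, $\delta$ is the failure probability, and $p,J,W$
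describe the parametrization. The quantities $Q$ and $L^\star$ are those of
\citet{Peter26}, and we work under the same sample condition
$n\eps^2\ge2^{12}\log(16/\delta)$.

\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=2.4em]
\item \textbf{Exponential concentration (Theorem~\ref{thm:main}).}
For every ratio $Q/n$, a fit $\eps$ below the noise level has Lipschitz constant above
$L_1$. Since $L_1\ge L^\star$ for $Q\le841\,n$, this proves Peter's theorem with its
stated constants.

\item \textbf{Large classes and $\psi_\alpha$ tails (Corollaries~\ref{cor:beyond}
and~\ref{cor:psi}).}
Peter's law for unrestricted $Q/n$ and the extension to $\psi_\alpha$ concentration both
follow from (A) by comparing constants.
\end{enumerate}

\noindent
Table~\ref{tab:compare} lists what replaces each part of the earlier proof.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}
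 >{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.24\textwidth}@{}}
\toprule
task & \citet{Peter26} & this paper\\
\midrule
reduction & expansion in the residuals and a master theorem (Lemma~3.5, Theorem~3.14)
 & the telescoping sum \eqref{eq:chain}\\
tail at a net point & moment bounds, a capped product MGF and a two-branch Chernoff bound
 (Lemmas~2.8, 2.10, 3.8, 4.4, Corollary~4.6) & Lemma~\ref{lem:tail}\\
terms shared by all predictors & three noise sums, via Hoeffding, Bernstein and Azuma
 (Facts~2.5, 2.6, Lemmas~2.7, 3.3, 3.4) & Lemma~\ref{lem:tail} again\\
union bound & two parts of the net, three tail estimates, two ranges of $Q/n$
 & one estimate\\
discretization & truncation and a volume bound & the same\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs. Numbers in the middle column refer to
\citet{Peter26}.}
\label{tab:compare}
\end{table}

\paragraph{Scope.}
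No concentration inequality or lemma is imported from other work. We do not revisit two
separate parts of \citet{Peter26}: the counterexample for very large $Q/n$, and the
derivation of a concentration constant for log-concave measures.

\subsection{Related Work}

The closest work is \citet{Peter26}, whose setting we keep. Truncation, the parameter net
and the idea of separating a predictor from its mean are due to \citet{BS21}. They make
that separation inside the noise correlation, whereas we make it in the loss.
\citet{DBS24} recast their argument as a bias--variance decomposition for Bregman losses,
and \citet{PeterModular} extends it to heterogeneous mixtures, vector outputs and dependent
data. Both papers assume Gaussian concentration.

That the law follows from a uniform generalization bound was observed by
\citet[Lemma~4.1 and Corollary~4.2]{BS21}; see also \citet{WHZ23}. Their route passes
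through McDiarmid's inequality, symmetrization, the contraction principle and an estimate
of Rademacher complexity. The comparison with a constant makes these four steps
unnecessary.

Our two tools are classical. Lemma~\ref{lem:tail} is a form of Bernstein's inequality, and
its proof adapts the standard sub-gamma argument (\citealp{BM98};
\citealp[Section~2.4 and Theorem~2.10]{BLM13}). Lemma~\ref{lem:net} is the usual volume
bound. Subtracting the loss of a reference predictor is also familiar from excess-risk
bounds \citep[e.g.,][]{BBM05}, where the reference is a risk minimizer. Our contribution is
the arrangement: when the reference is the predictor's own mean, these two tools give the
whole theorem.

\section{Preliminaries}\label{sec:prelim}

We fix the hypotheses on the covariates and on the class, and then prove the tail
inequality.

\subsection{Concentration and Parametrized Classes}

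For $f:\R^d\to\R$, let $\Lip(f)\in[0,\infty]$ be its Euclidean Lipschitz constant and
$\norm f_\infty$ its supremum norm. The next two definitions are Definition~4.1 and the
scalar case of Definition~2.4 in \citet{Peter26}.

\begin{definition}[$c$-exponential concentration]\label{def:conc}
Let $c>0$. A probability measure $\mu$ on $\R^d$ has \emph{$c$-exponential concentration}
if, whenever $L>0$ and $f$ is bounded with $\Lip(f)\le L$,
\begin{equation}\label{eq:conc}
 \Prob_{x\sim\mu}\big[|f(x)-\E_\mu f|\ge t\big]\;\le\;
 2\exp\Big(-\frac{t}{L\sqrt{c/d}}\Big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{definition}

\begin{definition}[$(p,J,W)$-parametrization]\label{def:param}
Let $J,W\ge1$. A \emph{$(p,J,W)$-parametrization} of a class $\cF$ of real functions on
$\R^d$ is a representation $\cF=\{f_w:w\in\cW\}$ with $\cW\subseteq\R^p$ such that, for
some norm $|\cdot|$ on $\R^p$ and all $w,w'\in\cW$,
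\[
 |w-w'|\le W\qquad\text{and}\qquad\norm{f_w-f_{w'}}_\infty\le J\,|w-w'| .
\]
\end{definition}

\subsection{Probabilistic Toolbox}

The variables in the following lemma need not be centered, so it applies to a difference of
losses as it stands.

\begin{lemma}[Averages with exponential tails]\label{lem:tail}
Let $b>0$, and let $U,U_1,\dots,U_n$ be bounded i.i.d.\ random variables with
$\Prob[|U|\ge t]\le2e^{-t/b}$ for all $t\ge0$. Then for every $\rho>0$,
\[
 \Prob\Big[\E U-\frac1n\sum_{i=1}^nU_i\;\ge\;b\,\rho(\rho+3)\Big]\;\le\;e^{-n\rho^2}.
\]
\end{lemma}
\begin{proof}
Rescale so that $b=1$, and put $\theta\coloneqq\rho/(1+\rho)\in(0,1)$. The power series of
$\phi(a)\coloneqq e^a-1-a$ shows that $\phi(a)\le\phi(|a|)$. Using $\log a\le a-1$ and then
integrating the tail,
\begin{align*}
 \log\E e^{\theta(\E U-U)}
 &\;\le\;\theta\,\E U+\E e^{-\theta U}-1\;=\;\E\phi(-\theta U)\;\le\;\E\phi(\theta|U|)\\
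 &\;=\;\int_0^\infty\theta\,(e^{\theta t}-1)\,\Prob[|U|\ge t]\,dt
 \;\le\;2\theta\Big(\frac1{1-\theta}-1\Big)\;=\;2\theta\rho .
\end{align*}
By independence and Markov's inequality, the probability in question is at most
$\exp\big(2n\theta\rho-n\theta\rho(\rho+3)\big)=e^{-n\theta\rho(1+\rho)}=e^{-n\rho^2}$.
\end{proof}

\section{The Model and Its Discretization}\label{sec:model}

\subsection{The Regression Model}

The data model is that of \citet[Assumption~3.1]{Peter26}.

\begin{assumption}[Scalar i.i.d.\ model]\label{ass:model}
The pairs $(x_i,y_i)$, $i\le n$, are independent copies of a random pair
$(x,y)\in\R^d\times[-1,1]$ with $x\sim\mu$. The noise level is
$\sigma^2\coloneqq\E\,\Var[y\,|\,x]\in(0,1]$, and $\eps\in(0,\sigma^2]$ and
$\delta\in(0,1)$ are given.
\end{assumption}

The \emph{gap} of a bounded measurable function $u$ on $\R^d\times[-1,1]$ is
\[
 \Delta(u)\;\coloneqq\;\E\,u(x,y)-\frac1n\sum_{i=1}^nu(x_i,y_i).
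\]
It is linear in $u$, vanishes on constant functions, and satisfies
$|\Delta(u)|\le2\norm u_\infty$.

For measurable $h:\R^d\to[-1,1]$, write $\ell_h(x,y)\coloneqq(h(x)-y)^2$; a number
$m\in[-1,1]$ is regarded as a constant predictor. For any two such $h,h'$,
\begin{equation}\label{eq:loss}
 \E\,\ell_h\;\ge\;\sigma^2
 \qquad\text{and}\qquad
 |\ell_h-\ell_{h'}|\;\le\;4\,|h-h'|\quad\text{pointwise}.
\end{equation}
Indeed, $\E[(h(x)-y)^2\,|\,x]\ge\Var[y\,|\,x]$, and $\ell_h-\ell_{h'}=(h-h')(h+h'-2y)$.

\subsection{The Parameter Net}

\begin{lemma}[Discretization]\label{lem:net}
Given a $(p,J,W)$-parametrization and $\eps\in(0,1]$, every $S\subseteq\cW$ has a subset
$\cN$ of at most $(48WJ/\eps)^p$ points such that each $w\in S$ satisfies
$\norm{f_w-f_{w'}}_\infty\le\eps/16$ for some $w'\in\cN$.
\end{lemma}
\begin{proof}
Put $\eta\coloneqq\eps/(16J)\le W$. If $k$ points of $S$ have pairwise distances greater
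than $\eta$, the balls of radius $\eta/2$ around them are disjoint and lie in one ball of
radius $W+\eta/2$. Comparing volumes gives $k\le(1+2W/\eta)^p\le(48WJ/\eps)^p$. Let $\cN$
be a largest such set. Then each $w\in S$ is within $\eta$ of some $w'\in\cN$, and
$\norm{f_w-f_{w'}}_\infty\le J\eta=\eps/16$.
\end{proof}

\section{The Law of Robustness under Exponential Concentration}\label{sec:law}

We pass from a predictor to a net point, and from the net point to its mean. These two
moves account for at most $\eps/2$ and $\eps/4$ of the gap, and the gap of the remaining
constant is below $\eps/4$.

\begin{theorem}[Law of robustness under exponential concentration]\label{thm:main}
Suppose that Assumption~\ref{ass:model} holds, that $\mu$ has $c$-exponential
concentration, and that $\cF$ has a $(p,J,W)$-parametrization. Let $Q$, $L^\star$ and $L_1$
be as in \eqref{eq:Q}. If $n\eps^2\ge2^{12}\log(16/\delta)$, then on an event of
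probability at least $1-\delta$, every $w\in\cW$ satisfies
\[
 \frac1n\sum_{i=1}^n\big(f_w(x_i)-y_i\big)^2\;\le\;\sigma^2-\eps
 \qquad\Longrightarrow\qquad
 \Lip(f_w)\;>\;L_1 .
\]
If $Q\le841\,n$, and in particular if $n\ge Q/61$, then
$L_1\ge L^\star=\frac{\eps}{2^9}\sqrt{nd/(cQ)}$.
\end{theorem}

\begin{proof}
Let $S\coloneqq\{w\in\cW:\Lip(f_w)\le L_1\}$, and take $\cN\subseteq S$ from
Lemma~\ref{lem:net}. For $w\in S$, put $h_w\coloneqq\max(-1,\min(1,f_w))$ and
$m_w\coloneqq\E_\mu h_w\in[-1,1]$. Truncation is $1$-Lipschitz and fixes the labels, so it
does not increase Lipschitz constants, uniform distances or training errors. Write
$r\coloneqq\sqrt{Q/n}$, so that $L_1\sqrt{c/d}=\eps/(16\,r(r+3))$.

\emph{Step 1: net points against their means.}
Fix $w\in\cN$. By \eqref{eq:loss} and \eqref{eq:conc}, the variable
$U=(\ell_{h_w}-\ell_{m_w})(x,y)$ satisfies the hypothesis of Lemma~\ref{lem:tail} with
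$b=4L_1\sqrt{c/d}$. For $\rho=r$ we have $b\rho(\rho+3)=\eps/4$ and $n\rho^2=Q$. Hence,
except with probability $(48WJ/\eps)^p\,e^{-Q}=\delta/16$,
\begin{equation}\label{eq:net}
 \Delta(\ell_{h_w}-\ell_{m_w})<\eps/4\qquad\text{for all }w\in\cN .
\end{equation}

\emph{Step 2: constants.}
For $m=\pm1$, the variable $U=\ell_m(x,y)-2$ lies in $[-2,2]$. Since $2e^{-2/3}>1$, it
satisfies the hypothesis of Lemma~\ref{lem:tail} with $b=3$. For $\rho=\eps/64$ we have
$b\rho(\rho+3)\le12\rho<\eps/4$, and $e^{-n\rho^2}\le\delta/16$ by the sample condition.
Moreover, $\Delta(\ell_m)=\Delta(y^2)-2m\,\Delta(y)$ is affine in $m$, so its maximum over
$[-1,1]$ is attained at an endpoint. Hence, except with probability $2\delta/16$,
\begin{equation}\label{eq:const}
 \Delta(\ell_m)<\eps/4\qquad\text{for all }m\in[-1,1].
\end{equation}

\emph{Conclusion.}
With probability at least $1-3\delta/16$, both \eqref{eq:net} and \eqref{eq:const} hold. On
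this event, let $w\in S$ and choose $w'\in\cN$ with $\norm{h_w-h_{w'}}_\infty\le\eps/16$.
Then $\norm{\ell_{h_w}-\ell_{h_{w'}}}_\infty\le\eps/4$ by \eqref{eq:loss}, so
\begin{equation}\label{eq:chain}
 \Delta(\ell_{h_w})
 =\Delta(\ell_{h_w}-\ell_{h_{w'}})+\Delta(\ell_{h_{w'}}-\ell_{m_{w'}})+\Delta(\ell_{m_{w'}})
 <\frac\eps2+\frac\eps4+\frac\eps4=\eps .
\end{equation}
Therefore every $w\in S$ satisfies
\[
 \frac1n\sum_{i=1}^n\big(f_w(x_i)-y_i\big)^2
 \;\ge\;\frac1n\sum_{i=1}^n\ell_{h_w}(x_i,y_i)
 \;=\;\E\,\ell_{h_w}-\Delta(\ell_{h_w})\;>\;\sigma^2-\eps ,
\]
which is the contrapositive of the stated implication. Finally, $L_1/L^\star=32/(r+3)$,
and this is at least $1$ exactly when $Q/n\le29^2=841$.
\end{proof}

\begin{remark}[Measurability]
The event in the proof is defined by the gaps of finitely many bounded continuous
functions: one for each net point, and $\ell_{\pm1}$. It is therefore measurable, with no
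assumption on $\cW$ or on the non-Lipschitz members of $\cF$. This is also the sense in
which the conclusion is understood in \citet[Remark~3.16]{Peter26}.
\end{remark}

\begin{remark}[The role of the capacity condition]
An exponential tail guarantees a finite moment generating function only on a bounded
interval. In Lemma~\ref{lem:tail} the parameter $\theta=\rho/(1+\rho)$ stays inside that
interval for every $\rho$, so no boundary case arises. The restriction on $Q/n$ plays no
part in the probabilistic argument and serves only to compare two explicit numbers.
\end{remark}

The two variants of the law in \citet{Peter26} require no further union bound.

\begin{corollary}[Unrestricted $Q/n$; {\citealp[Proposition~4.9]{Peter26}}]
\label{cor:beyond}
The implication in Theorem~\ref{thm:main} remains true with $L_1$ replaced by
$L^\circ\coloneqq\frac{\eps}{2^6}\sqrt{d/c}\;\frac{n}{n+Q}$.
\end{corollary}
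\begin{proof}
Since $Q+3\sqrt{nQ}\le4(n+Q)$, we have $L_1\ge L^\circ$.
\end{proof}

\begin{corollary}[The $\psi_\alpha$ scale; cf.\ {\citealp[Corollary~4.14]{Peter26}}]
\label{cor:psi}
Let $\alpha\in[1,2]$, and replace the right-hand side of \eqref{eq:conc} by
$2e^{-a^\alpha}$, where $a\coloneqq t/(L\sqrt{c/d})$. If $Q\le169\,n$, the implication in
Theorem~\ref{thm:main} remains true with $L_1$ replaced by $L^\star$.
\end{corollary}
\begin{proof}
We have $\min(1,2e^{-a^\alpha})\le2e^{-a/2}$, because $a^\alpha\ge a$ for $a\ge1$ and
$2e^{-a/2}>1$ for $a\le1$. Thus $\mu$ has $4c$-exponential concentration.
Theorem~\ref{thm:main} then gives the threshold $L_1/2=16L^\star/(\sqrt{Q/n}+3)$, which is
at least $L^\star$ for $Q/n\le13^2$.
\end{proof}

\begin{remark}[Log-concave covariates]
Let $d\ge2$, and let $\mu$ be full-dimensional and log-concave with
$\norm{\mathrm{Cov}(\mu)}_{\mathrm{op}}\le\kappa/d$. Using the bound of \citet{Klartag23}
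on the KLS constant, \citet[Corollary~4.11(i)]{Peter26} shows that \eqref{eq:conc} holds
with $c=C_0\kappa\log d$ for an absolute constant $C_0$. The law for log-concave covariates
is Theorem~\ref{thm:main} with this value of $c$, and any better bound on $c$ can be
inserted in the same way.
\end{remark}

\section{Discussion and Open Problems}\label{sec:discussion}

Inequality \eqref{eq:chain} is a one-sided generalization bound for all truncated
predictors below the Lipschitz threshold. The label noise enters only afterwards, through
$\E\,\ell_h\ge\sigma^2$. This is why the proof needs no residuals, conditional centering or
martingale estimates. We leave two questions open.

\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \emph{The range of the threshold $L^\star$.}
It is valid for $Q\le841\,n$, while \citet[Proposition~4.8]{Peter26} gives an instance
with $Q\le(2^{28}+1)\,n$ in which it fails. We chose our constants to keep the arithmetic
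short. Where does the transition occur?

\item \emph{Dependent covariates.}
Lemma~\ref{lem:tail} uses independence of the pairs $(x_i,y_i)$. The noise-correlation
method can instead condition on all the covariates, which \citet{PeterModular} exploits for
Markov and $\beta$-mixing sequences. Can the comparison with constants recover the same
thresholds in those models?
\end{enumerate}

\end{document}
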